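\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\vphi}{\varphi}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{Feature Norms and Distributional Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lipschitz regularisation of a deep classifier minimises an upper bound on its Wasserstein robust risk, whichever norm is placed on the features. We determine how much is lost by minimising this bound instead of the robust risk. For cross entropy with $k$ classes and an infinite dimensional feature space, the worst-case ratio of the two optimal values is either at most $2$ or of order $\log k$. The second case occurs exactly when the space has finite cotype. We also find the sharp dependence on the number of features and the sharp trade-off between risk and radius. As an application we show that spectral regularisation is not within a constant factor of optimal, even with unlimited width and depth. There are data in $\R^3$ whose optimal robust risk is below $12$, but on which near-minimisers of the spectral objective have true robust risk $\Omega(\log k)$ for every value of the regularisation parameter.
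\end{abstract}

\section{Introduction}

Let $\mu$ be a distribution of inputs and labels. The \emph{distributionally robust risk} of a classifier $p$ is its largest risk over a Wasserstein ball $B_\rho(\mu)$, and the aim of robust learning is to make this small:
\[
 R(p;\rho):=\sup_{\nu\in B_\rho(\mu)}\risk(p;\nu),\qquad R^*(\rho):=\inf_p R(p;\rho).
\]
\citet{cranko2018} gave a closed form bound on $R(p;\rho)$ for deep models. Write $p=h\circ\vphi$, where $\vphi$ is a Lipschitz map into a normed \emph{feature space} $Z$ and the \emph{head} $h$ has a convex, Lipschitz loss. For cross entropy, and without label noise, their bound is
\begin{equation}\label{eq:push}
 R(h\circ\vphi;\rho)\le \risk(h\circ\vphi;\mu)+\rho\,\lip(\log h)\lip(\vphi).
\end{equation}
They call the right hand side the \emph{pushforward risk}. Euclidean features lead to spectral regularisation, for which \eqref{eq:push} supplies both a justification and a regularisation parameter.

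An upper bound is a good training objective only if its minimum is close to $R^*(\rho)$. There is reason to expect this of \eqref{eq:push}. The feature map is arbitrary, and with enough layers the product of spectral norms loses nothing against the Lipschitz constant \citep{goujon2026}. Nevertheless we show that the two minima can be far apart, and that the gap is governed by the norm on $Z$.

Let $k$ be the number of classes, and let $s$ be the largest dimension in which $Z$ contains $\ell_\infty^s$ with distortion $2$. The worst-case ratio of the minima has order
\[
 1+\frac{\log k}{\log(1+s)}.
\]
The lower bound holds for every Banach space, the upper bound holds once $s$ is polylogarithmic in $k$, and the constants are universal. For Hilbert features the ratio has order $\log k$, already on random data in $\R^3$. This is more than slack in a certificate: spectral regularisation can select classifiers that are themselves not robust, however it is tuned.

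Notation and a baseline are in Section~\ref{sec:prelim}; Section~\ref{sec:price} determines the ratio (Theorem~\ref{thm:price}) and its trade-off with the radius (Theorem~\ref{thm:radius}); Section~\ref{sec:euclid} gives lower bounds for Euclidean inputs (Theorems~\ref{thm:euclid} and~\ref{thm:random}) and for trained networks (Theorem~\ref{thm:trained}); and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss related work and conclude. Proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless marked, $k\ge2$, and $[k]:=\{1,\dots,k\}$. A \emph{dataset} is a finite dimensional normed space $X$ together with an empirical distribution $\mu=\frac1n\sum_{i=1}^n\delta_{(x_i,y_i)}$ on $X\times[k]$ in which every label occurs. The ball $B_\rho(\mu)$ consists of the distributions that can be coupled with $\mu$ so that the labels agree and the inputs are at mean distance at most $\rho$.

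A \emph{classifier} is a Borel map $p$ from $X$ to the probability vectors on $[k]$, and
\[
 \risk(p;\nu):=\int-\log p_y(x)\,\nu(\mathrm dx,\mathrm dy).
\]
The infimum defining $R^*$ is over all classifiers. Mixing couplings shows that $R(p;\cdot)$ is concave. So $R^*$ is concave, nonnegative and nondecreasing, and
\begin{equation}\label{eq:concave}
 R^*(a\rho)\le aR^*(\rho)\qquad(a\ge1).
\end{equation}

We identify a map of logits $f:X\to\R^k$ with the classifier $\softmax\circ f$, and write $\lip_q(f)$ for its Lipschitz constant into $\ell_q^k$. The loss of logits $z$ is $\ell(z,y):=\log\sum_{y'}e^{z_{y'}}-z_y$. It is convex in $z$ with gradient $\softmax(z)-e_y$, so it is $2$-Lipschitz on $\ell_\infty^k$ and $\sqrt2$-Lipschitz on $\ell_2^k$.

Let $Z\ne\{0\}$ be a real Banach space. A \emph{$Z$-model} is a Lipschitz map $\vphi:X\to Z$ and a map $h$ from $Z$ to probability vectors such that each $-\log h_y$ is convex and Lipschitz. Put $\lip(\log h):=\max_y\lip(\log h_y)$. The \emph{optimal pushforward risk} is
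\[
 P_Z(\rho):=\inf_{Z\text{-models}}\big\{\risk(h\circ\vphi;\mu)+\rho\,\lip(\log h)\lip(\vphi)\big\}.
\]
By \eqref{eq:push}, and because uniform guessing is a $Z$-model, $R^*(\rho)\le P_Z(\rho)\le\log k$.

We say $Z$ \emph{contains $F$ with distortion $D$} if some linear $J:F\to Z$ satisfies $\|v\|\le\|Jv\|\le D\|v\|$. Let $s(Z)\in\{1,2,\dots,\infty\}$ be the supremum of the $s$ for which $Z$ contains $\ell_\infty^s$ with distortion $2$. For $2\le q<\infty$ put $q':=q/(q-1)$. The space $Z$ has \emph{cotype $q$}, respectively \emph{type $q'$}, with constant $C$ if
\[
 \sum_j\|z_j\|^q\le C^q\,\E\Big\|\sum_j\epsilon_jz_j\Big\|^q,\qquad\text{respectively}\qquad
 \E\Big\|\sum_j\epsilon_jz_j\Big\|^{q'}\le C^{q'}\sum_j\|z_j\|^{q'},
\]
for all finite families $(z_j)$, where the $\epsilon_j$ are independent uniform signs. Let $q_Z\in[2,\infty]$ be the infimum of the cotypes of $Z$. If $Z$ is infinite dimensional then, for every $k$ and $D>1$, it contains both $\ell_2^k$ \citep{dvoretzky1961} and $\ell_{q_Z}^k$ \citep{maurey1976} with distortion $D$.

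Our baseline is the known fact that optimal robust classifiers are softmaxes of $c$-transforms \citep{trillos2025}. We use it in the following form.

\begin{lemma}\label{lem:dual}
If $\rho>0$ and $R(p;\rho)<\infty$, there is $f:X\to\R^k$ with
\[
 \risk(f;\mu)+\rho\lip_\infty(f)\le R(p;\rho).
\]
\end{lemma}

It follows that $P_{\ell_\infty^k}(\rho)\le R^*(2\rho)\le2R^*(\rho)$. Our question is what happens in every other feature space.

\section{The price of a feature norm}\label{sec:price}

Define the \emph{price} of $Z$ by
\[
 \Gamma_k(Z):=\sup\frac{P_Z(\rho)}{R^*(\rho)},
\]
where the supremum is over datasets with $k$ labels and over $\rho>0$.

\begin{theorem}\label{thm:price}
Let $Z$ be a Banach space with $s:=s(Z)<\infty$. Then
\[
 \Gamma_k(Z)\ge\frac{\log k}{53\log(1+s)}.
\]
If $s\ge(5\log k)^8$ then $\Gamma_k(Z)\le64\max\{1,\log k/\log s\}$. If $Z$ is infinite dimensional then $\Gamma_k(Z)\le25\log k$.
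\end{theorem}

\begin{corollary}\label{cor:dichotomy}
Let $Z$ be infinite dimensional. If $Z$ has finite cotype then $\Gamma_k(Z)=\Theta(\log k)$. Otherwise $\Gamma_k(Z)\le2$ for all $k$.
\end{corollary}

The lower bound uses the convexity of the head, which is the assumption that gives the pushforward risk its closed form. By Jensen's inequality, a convex head improves on guessing only if the class means of $\vphi$ are far apart. We construct classes that can be told apart robustly, but whose means stay close under every Lipschitz map into $Z$.

\begin{remark}[Number of features]
Since $s(Z)\le\dim Z$, a model with $D$ features pays at least $\log k/(53\log(1+D))$, under any norm and with any convex head. For $D\ge(5\log k)^8$ the best price is therefore $\Theta(1+\log k/\log D)$, and $\ell_\infty^D$ attains this order. A bounded price requires $k^{\Omega(1)}$ features.
\end{remark}

One may also accept a smaller certified radius in exchange for a better risk. For $b\ge1$ let
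\[
 A_k(Z;b):=\inf\big\{a\ge1:\ P_Z(\rho)\le b\,R^*(a\rho)\text{ for all datasets and all }\rho>0\big\}.
\]

\begin{theorem}\label{thm:radius}
Let $2\le q<\infty$ and $1\le b\le\log_2k$.
\begin{enumerate}
\item[(i)] If $Z$ has cotype $q$ with constant $C$, then $A_k(Z;b)\ge k^{1/(qb)}/(48qC)$ and $\Gamma_k(Z)\ge\log k/(5qC)$.
\item[(ii)] If $Z$ contains $\ell_q^k$ with distortion $2$, then $A_k(Z;b)\le12\,k^{1/(qb)}$.
\end{enumerate}
Consequently, for every infinite dimensional $Z$ and fixed $b\ge1$,
\[
 A_k(Z;b)=k^{1/(q_Zb)+o(1)}\qquad(k\to\infty).
\]
\end{theorem}

\begin{example}[$\ell_q$ features]
For $2\le q<\infty$ the space $\ell_q$ has cotype $q$ with constant $1$. For fixed $q$ the trade-off is thus $\Theta(k^{1/(qb)})$, uniformly in $b$. Taking $b=\max\{1,q^{-1}\log_2k\}$ and using \eqref{eq:concave} gives $\Gamma_k(\ell_q)=\Theta(1+q^{-1}\log k)$, uniformly in $q$. To match the optimal risk with Hilbert features, one must in the worst case give up a factor of order $\sqrt k$ in the radius.
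\end{example}

\section{Euclidean inputs}\label{sec:euclid}

The upper bounds above hold for every input norm, while the lower bounds use inputs in $\ell_\infty^k$. One might suspect that they only reflect a poor embedding of the input space in $Z$. However, they persist for Euclidean inputs of fixed dimension.

\begin{theorem}\label{thm:euclid}
Let $2\le q<\infty$, let $d>q$ be an integer, and assume the dual $Z^*$ has type $q'$. There is $c>0$, depending only on $d$, $q$ and the type constant, such that
\[
 \Gamma_k(Z)\ge c\log k\qquad\text{and}\qquad A_k(Z;b)\ge c\,k^{1/(qb)}\quad(1\le b\le\log_2k),
\]
even when both quantities are defined using only datasets with $X=\ell_2^d$.
\end{theorem}

The assumption holds for every space of cotype $q$ that has some type greater than $1$ \citep{pisier1982}. In particular it holds for every uniformly convex space of cotype $q$. For Hilbert features three input dimensions suffice, and the data need no special design. It is enough that each class is a mixture of many random points.

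\begin{theorem}\label{thm:random}
For each of $k$ labels draw $M$ inputs, all independent and uniform on the grid $[N]^3\subset\ell_2^3$. Put $n:=kM$ and $m:=n/N^3$. With probability at least $1-k/N-(16+4/m)/n$, for every Hilbert space $Z$,
\begin{align*}
 P_Z(\rho)&=\log k&&\text{for all }\rho\ge7/\sqrt m,\\
 R^*(\rho)\le P_{\ell_\infty^k}(\rho)&\le\log(1+3m)+8\rho&&\text{for all }\rho>0.
\end{align*}
\end{theorem}

\begin{remark}
Take $m=784$ and $\rho=1/4$. The optimal robust risk is then below $10$ for every $k$, yet no Hilbert model certifies anything better than guessing. This includes kernel machines certified through the Hilbert norms of their weights. It also includes networks whose last layer is normalised row by row \citep{singla2022}.
\end{remark}

\subsection{Spectrally regularised networks}\label{ssec:networks}

Let $X=\ell_2^d$. A \emph{network} is a ReLU network $f:X\to\R^k$ of any width and depth, with biases. Let $\Pi(f)$ be the product of the spectral norms of its weight matrices, so that $\lip_2(f)\le\Pi(f)$. Conversely, by \citet[Theorem~1]{goujon2026} and rescaling, a map between Euclidean spaces that is $\lambda$-Lipschitz on a compact set is a uniform limit on that set of networks with $\Pi\le\lambda$. The optimal value of the spectral objective derived from \eqref{eq:push} is
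\[
 S(\rho):=\inf_{\text{networks }f}\big\{\risk(f;\mu)+\sqrt2\,\rho\,\Pi(f)\big\}.
\]

\begin{corollary}\label{cor:spectral}
For every Euclidean dataset, $\rho>0$ and $1\le b\le\log_2k$,
\[
 S(\rho)\le b\,R^*\big(4k^{1/(2b)}\rho\big)\qquad\text{and}\qquad S(\rho)\le9\log k\cdot R^*(\rho).
\]
The factors $k^{1/(2b)}$ and $\log k$ are optimal up to universal constants, already for $d=3$.
\end{corollary}

A loose bound could still have robust minimisers, especially if the regularisation parameter is tuned freely. The next result shows that this too can fail. Let $\Lambda$ be any function of a network with $\lip_2\le\Lambda\le\Pi$, and let $\Psi:[0,\infty)\to[0,\infty]$ be nondecreasing with $\Psi(0)=0$. The objective
\begin{equation}\label{eq:tuned}
 \risk(f;\mu)+\Psi(\Lambda(f))
\end{equation}
covers every penalty weight and every hard constraint, on either the spectral product or the exact Euclidean Lipschitz constant.

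\begin{theorem}\label{thm:trained}
For every $k\ge2$ and rational $\delta\in(0,1/2]$ there is a dataset in $\ell_2^3$ with the following properties.
\begin{enumerate}
\item[(i)] Some $f$ satisfies $\risk(f;\mu)+\lip_\infty(f)<12$. In particular $R^*(1/2)<12$.
\item[(ii)] For all $\Lambda$ and $\Psi$ as above and all $\eps\in(0,1]$, every network $f$ within $\eps$ of the infimum of \eqref{eq:tuned} over networks satisfies
\[
 R(f;1/2)\ge\min\Big\{(1-\delta)\log k,\ \frac\delta2\log\frac\delta\eps\Big\}-\delta.
\]
\end{enumerate}
\end{theorem}

With $\delta=1/2$, optimising to accuracy $1/(2k)$ forces a true robust risk of at least $\frac14\log k-\frac12$. With $\delta$ and then $\eps$ small, the lower bound approaches $\log k$, the risk of guessing.

\begin{remark}
The remedy is to change the last norm. Compute each logit with its own scalar network $f_y$, and use the penalty $2\rho\max_y\Pi(f_y)$. This still bounds the robust risk. By Lemma~\ref{lem:dual} and Goujon's theorem, the optimal value is at most $R^*(2\rho)$ on every Euclidean dataset.
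\end{remark}

\section{Discussion}\label{sec:discussion}

The relation between Wasserstein robustness and regularisation has mostly been studied one model at a time. \citet{shafieezadeh2019} prove equalities for linear models; \citet{cranko2018} prove \eqref{eq:push}; \citet{cranko2021} bound the slack of the Lipschitz bound by the nonconvexity of the loss; and \citet{gao2024} and \citet{chu2026} give finer comparisons. These results do not compare the optimal pushforward risk with the optimum over all classifiers. That optimum is studied by \citet{trillos2023} and \citet{trillos2025}. Lemma~\ref{lem:dual} is in essence due to the latter, and we do not count it, or the factor $2$ it implies, among our contributions.

On the side of expressive power, \citet{anil2019} prove universality using supremum norms on the hidden layers, and \citet{goujon2026} and \citet{murari2026} do so for spectral norms. Our lower bounds already allow every Lipschitz feature map, so no improvement in approximation can remove them. The view of a Lipschitz classifier as a linear classifier in a Banach space goes back to \citet{luxburg2004}. To our knowledge, cotype has not previously been shown to govern the cost of robust certification.

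The rates $\log k$ and $\log k/\log D$ resemble the embedding theorems of \citet{bourgain1985} and \citet{matousek1996}. There are two differences. Our bounds do not depend on the number of data points, and in Theorem~\ref{thm:random} the inputs already lie in a Hilbert space. The obstruction concerns the means of distributions, and is closer to the one \citet{naor2007} found for linear embeddings of transportation cost.

Several tools in the proofs are borrowed. Averaging the derivative of a Lipschitz map over a product measure appears in \citet{godefroy2003}. Lemma~\ref{lem:james} is the blocking argument of \citet{james1964}. The compression to $s$ features uses the codes of \citet{kautz1964}. The eigenfunction estimate for Theorem~\ref{thm:random} is in the style of \citet{bobkov2021}, and our proof of Lemma~\ref{lem:dual} uses concavity in the radius as in \citet{zhang2022}.

Our results concern cross entropy and balls around empirical distributions, without label noise. We have not optimised the constants. Two cases are left incomplete. First, for $s(Z)<(5\log k)^8$ we do not prove matching bounds with universal constants, although for infinite dimensional $Z$ the gap is $O(\log\log k)$. Second, Theorem~\ref{thm:euclid} does not cover all spaces of finite cotype. Every Lipschitz map on $\R^d$ factors linearly, up to a constant term, through the Lipschitz-free space over $\R^d$, so such an extension bears on the cotype of that space.

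\section{Conclusion}\label{sec:conclusion}

The pushforward risk is a valid bound for every feature norm, but it is within a constant factor of optimal, uniformly in the number of classes, only if the feature space contains arbitrarily large copies of $\ell_\infty$. Euclidean features lose a factor of order $\log k$ in risk, or $\sqrt k$ in radius, and the loss in risk can carry over to the trained network. With many classes, these results favour measuring the last layer in the supremum norm, even against a Euclidean adversary.

\appendix

\section{Proof for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
The function $R(p;\cdot)$ is concave, nonnegative, nondecreasing and finite at $\rho$. It is therefore finite everywhere and has a supergradient $\lambda\ge0$ at $\rho$. Moving each $x_i$ to an arbitrary $x_i'$ gives
\[
 \frac1n\sum_i-\log p_{y_i}(x_i')\le R(p;\rho)+\lambda\Big(\frac1n\sum_i\|x_i'-x_i\|-\rho\Big).
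\]
So the numbers $l_i:=\sup_x(-\log p_{y_i}(x)-\lambda\|x-x_i\|)\ge0$ satisfy $\frac1n\sum_il_i+\lambda\rho\le R(p;\rho)$. Put
\[
 f_y(x):=-\min_{i:\,y_i=y}\big(l_i+\lambda\|x-x_i\|\big).
\]
Then $\lip_\infty(f)\le\lambda$ and $e^{f_y}\le p_y$. Hence $\sum_ye^{f_y}\le1$, and $\ell(f(x_i),y_i)\le-f_{y_i}(x_i)\le l_i$.
\end{proof}

\section{Proofs for Section~\ref{sec:price}}

\subsection{Lower bounds}

Say that a dataset has \emph{spread at most $r$ in $Z$} if its labels are uniform and, for every Lipschitz $\vphi:X\to Z$, there is $c\in Z$ such that the class means $c_y:=\E_\mu[\vphi(x)\mid y]$ satisfy
\[
 \frac1k\sum_y\|c_y-c\|\le r\lip(\vphi).
\]

\begin{lemma}\label{lem:spread}
If the spread in $Z$ is at most $r$, then every $Z$-model satisfies
\[
 \risk(h\circ\vphi;\mu)\ge\log k-r\lip(\log h)\lip(\vphi).
\]
In particular $P_Z(\rho)=\log k$ for $\rho\ge r$.
\end{lemma}

\begin{proof}
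By convexity the risk is at least $\frac1k\sum_y-\log h_y(c_y)$. Replacing each $c_y$ by $c$ changes this by at most $r\lip(\log h)\lip(\vphi)$. Finally $\frac1k\sum_y-\log h_y(c)\ge\log k$, since $h(c)$ is a probability vector.
\end{proof}

The geometry of $Z$ enters through one inequality: for all $t\ge1$ and $z_1,\dots,z_t\in Z$,
\begin{equation}\label{eq:summing}
 \sum_{j=1}^t\|z_j\|\le C\,t^{1-1/q}\max_{\epsilon\in\{\pm1\}^t}\Big\|\sum_{j=1}^t\epsilon_jz_j\Big\|.
\end{equation}
Cotype $q$ with constant $C$ implies \eqref{eq:summing}, by H\"older's inequality. Note that $C\ge1$.

\begin{lemma}\label{lem:james}
If $s=s(Z)<\infty$, then \eqref{eq:summing} holds with $C=3$ and $q=\log(1+s)/\log(4/3)>2$.
\end{lemma}

\begin{proof}
Call a finite family \emph{admissible} if all its signed sums have norm at most $1$. By convexity, subfamilies of admissible families are admissible. Let $\gamma(t)\in(0,1]$ be the supremum of $\min_j\|z_j\|$ over admissible families of size $t$. It is nonincreasing in $t$.

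We have $\gamma(tt')\le\gamma(t)\gamma(t')$. Indeed, split an admissible family of $tt'$ vectors with norms at least $\alpha$ into $t'$ blocks of size $t$. Each block has a signed sum of norm at least $\alpha/\gamma(t)$, and these $t'$ sums form an admissible family.

We also have $\gamma(s+1)\le3/4$. Otherwise take an admissible family of $s+1$ vectors with norms above $3/4$, and norming functionals $z_j^*$. Admissibility gives $\sum_i|z_j^*(z_i)|\le1$, so $\sum_{i\ne j}|z_j^*(z_i)|<1/4$. Testing against $z_j^*$ at a largest coordinate of $v$ gives $\frac12\|v\|_\infty\le\|\sum_iv_iz_i\|\le\|v\|_\infty$. This contradicts the definition of $s$.

Together these facts give $\gamma(j)\le\frac43j^{-1/q}$. The $j$th largest norm in an admissible family is at most $\gamma(j)$, and $\sum_{j\le t}\frac43j^{-1/q}\le\frac83t^{1-1/q}$.
\end{proof}

\begin{lemma}\label{lem:exp}
Assume \eqref{eq:summing} and let $0<m<k$. There is a dataset in $\ell_\infty^k$ with spread at most $qCm^{-1/q}$ in $Z$, and with $R^*(\rho)\le\log(1+2m)+4\rho$ for all $\rho>0$.
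\end{lemma}

\begin{proof}
Let $\xi\in\R^k$ have independent exponential coordinates of mean $1$, and put $T:=\log(k/m)$. Choose the label $y$ uniformly and independently of $\xi$, and let the input be $\xi+Te_y$. We make this distribution finite at the end.

\emph{Spread.} Mollification approximates $\vphi$ uniformly and does not increase $\lip(\vphi)$, so assume $\vphi$ is continuously differentiable. Put $c:=\E\vphi(\xi)$. For $t\ge0$ the law of $\xi+te_y$ has density $e^t\mathbf 1\{x_y>t\}$ with respect to the law of $\xi$. Hence
\[
 c_y-c=\int_0^T\E\,\partial_y\vphi(\xi+te_y)\,\mathrm dt=\int_0^Te^t\,\E\big[\mathbf 1\{\xi_y>t\}\,\partial_y\vphi(\xi)\big]\,\mathrm dt.
\]
At any point, a signed sum of distinct partial derivatives is a derivative along a unit vector of $\ell_\infty^k$, so its norm is at most $\lip(\vphi)$. Let $N_t:=\#\{y:\xi_y>t\}$, which has mean $ke^{-t}$. By \eqref{eq:summing} and Jensen's inequality,
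\[
 \E\sum_{y:\,\xi_y>t}\|\partial_y\vphi(\xi)\|\le C\lip(\vphi)\,\E N_t^{1-1/q}\le C\lip(\vphi)\,(ke^{-t})^{1-1/q}.
\]
Therefore
\begin{equation}\label{eq:expspread}
 \frac1k\sum_y\|c_y-c\|\le C\lip(\vphi)\int_0^T\Big(\frac{e^t}k\Big)^{1/q}\mathrm dt=qC\big(m^{-1/q}-k^{-1/q}\big)\lip(\vphi).
\end{equation}

\emph{A robust classifier.} Let $f_y(x):=2\min\{x_y,T\}$. Its loss is $4$-Lipschitz in $x$. Since $\E e^{-2(T-\xi_1)_+}=2e^{-T}-e^{-2T}<2m/k$, its risk is
\begin{equation}\label{eq:exprisk}
 \E\log\Big(1+\sum_{y'\ne y}e^{-2(T-\xi_{y'})_+}\Big)<\log(1+2m).
\end{equation}

\emph{Discretisation.} Replace the law of $\xi$ by an empirical distribution at Wasserstein distance at most $\eta$ from it, and keep the same $c$. Each $c_y$ moves by at most $\eta\lip(\vphi)$, and the risk of $f$ by at most $4\eta$. For small $\eta$, independent of $\vphi$, the slack in \eqref{eq:expspread} and \eqref{eq:exprisk} absorbs both changes.
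\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:price} and~\ref{thm:radius}]
Assume \eqref{eq:summing} with $q\ge2$. Lemmas~\ref{lem:spread} and~\ref{lem:exp} with $m=1$ give $P_Z(qC)=\log k$ and $R^*(qC)\le\log3+4qC\le5qC$. Thus $\Gamma_k(Z)\ge\log k/(5qC)$. With Lemma~\ref{lem:james} this proves the lower bound in Theorem~\ref{thm:price}, because $15/\log(4/3)<53$.

Next put $K:=k^{1/b}\in[2,k]$ and take $m=K/8$. At $\rho:=3qCK^{-1/q}\ge qCm^{-1/q}$ we have $P_Z(\rho)=\log k$. On the other hand $1+2m\le3K/4$, so
\[
 b\,R^*(1/16)\le b\big(\log(3K/4)+1/4\big)<b\log K=\log k.
\]
So $P_Z(\rho)\le bR^*(a\rho)$ forces $a\rho>1/16$, that is, $a>K^{1/q}/(48qC)$.
\end{proof}

\subsection{Upper bounds}

The next lemma makes logits sparse at a controlled cost in the loss of every label.

\begin{lemma}\label{lem:sparse}
For $b\ge1$ there is a map $\sigma:\R^k\to[0,\infty)^k$ such that, for all $z$, $z'$ and $y$:
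\begin{enumerate}
\item[(a)] $\|\sigma(z)-\sigma(z')\|_\infty\le2b\|z-z'\|_\infty$;
\item[(b)] $\ell(\sigma(z),y)\le b\,\ell(z,y)$;
\item[(c)] at most $k^{1/b}$ coordinates of $\sigma(z)$ are nonzero;
\item[(d)] if $b\ge2$, at most one coordinate of $\sigma(z)$ exceeds $\log(bk)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in[0,\infty)^k$ and $\theta>0$ let
\[
 D(u,\theta):=\Big(\sum_yu_y\Big)^b-\sum_y\max\{u_y,\theta\}^b.
\]
This function is continuous and jointly homogeneous of degree $b$. It is nondecreasing in each $u_y$, since $b(\sum_{y'}u_{y'})^{b-1}\ge bu_y^{b-1}$. For positive $u$ we have $D(u,\min_yu_y)\ge0$, and $D(u,\theta)\to-\infty$ as $\theta\to\infty$. Let $\theta(u)$ be the largest $\theta$ with $D(u,\theta)\ge0$. Then $D(u,\theta(u))=0$, and $\theta(u)$ is nondecreasing in $u$ and homogeneous of degree $1$. The last two properties make $z\mapsto\log\theta(e^z)$ a $1$-Lipschitz function on $\ell_\infty^k$. Define
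\[
 \sigma(z)_y:=b\,\big(z_y-\log\theta(e^z)\big)_+,
\]
which satisfies (a). Write $u=e^z$ and $\theta=\theta(u)$. Since $D(u,\theta)=0$,
\[
 \softmax(\sigma(z))_y=\frac{\max\{u_y,\theta\}^b}{(\sum_{y'}u_{y'})^b}\ge\softmax(z)_y^b,
\]
which is (b). Suppose $j$ coordinates of $u$ exceed $\theta$. Lowering these to $\theta$ and the others to $0$ gives $0=D(u,\theta)\ge(j\theta)^b-k\theta^b$, which is (c).

For (d), rescale so that $\sum_yu_y=1$, and let $u_1$ be a largest coordinate. Then $1\le\sum_yu_y^b+k\theta^b\le u_1+k\theta^b$. So for $y\ne1$,
\[
 \theta^be^{\sigma(z)_y}=\max\{u_y,\theta\}^b\le1-u_1^b\le b(1-u_1)\le bk\,\theta^b.\qedhere
\]
\end{proof}

We use the following observation repeatedly. If a linear map $J:\R^s\to Z$ satisfies $\|Jv\|\ge\|v\|_\infty$, then the Hahn--Banach theorem, applied to each coordinate, gives a linear $W:Z\to\ell_\infty^s$ of norm at most $1$ with $WJ=\mathrm{id}$.

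\begin{proof}[Proof of Theorem~\ref{thm:radius}(ii)]
Let $J$ embed $\ell_q^k$ with distortion $2$. Given $f:X\to\R^k$, take $\vphi:=J\circ\sigma\circ f$ and $h:=\softmax\circ W$. Then $\lip(\log h)\le2$, and the risk is at most $b\risk(f;\mu)$. A difference of two values of $\sigma$ has at most $2k^{1/b}$ nonzero coordinates, so
\begin{equation}\label{eq:lipq}
 \lip_q(\sigma\circ f)\le2b\,(2k^{1/b})^{1/q}\lip_\infty(f).
\end{equation}
Since $8\cdot2^{1/q}\le12$, the pushforward risk is at most $b\big(\risk(f;\mu)+12k^{1/(qb)}\rho\lip_\infty(f)\big)$. Apply Lemma~\ref{lem:dual} at radius $12k^{1/(qb)}\rho$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:price}]
If $Z$ is infinite dimensional, Dvoretzky's theorem lets us apply Theorem~\ref{thm:radius}(ii) with $q=2$ and $b=\log_2k$. By \eqref{eq:concave}, $\Gamma_k(Z)\le12\sqrt2\log_2k\le25\log k$.

Now let $s\ge(5\log k)^8$ and $b:=\max\{2,4\log k/\log s\}$. Then $b\le k$ and $k^{1/b}\le s^{1/4}$. Choose a prime $t\in[\sqrt s/2,\sqrt s]$. Give the labels distinct polynomials over $\mathbb F_t$ of degree at most $\log_2k$, and let $G_y\subset\mathbb F_t^2$ be their graphs. Each graph has $t$ points, and two graphs share at most $\log_2k$ points. Define $\Phi:[0,\infty)^k\to\R^{t^2}$ and a linear map $V:\R^{t^2}\to\R^k$ by
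\[
 \Phi(v)_\omega:=\max\{v_y:\omega\in G_y\},\qquad(Vu)_y:=\frac1t\sum_{\omega\in G_y}u_\omega,
\]
with $\max\emptyset=0$. Both maps are $1$-Lipschitz for the supremum norms.

Fix $v=\sigma(z)$, and put $H:=\max_yv_y$ and $\hat v:=V\Phi(v)$. By Lemma~\ref{lem:sparse}(c), the graphs of the other labels in the support of $v$ cover at most a fraction
\[
 \eta:=\frac{k^{1/b}\log_2k}t\le\frac{2\log_2k}{s^{1/4}}\le\frac1{6\log k}<\frac14
\]
of $G_y$. Hence $v_y\le\hat v_y\le\min\{H,v_y+\eta H\}$. We claim that
\begin{equation}\label{eq:decode}
 \ell(2\hat v,y)\le15\,\ell(v,y)\qquad\text{for all }y.
\end{equation}

If $H\le6\log k$ then $0\le\hat v-v\le1$ coordinatewise. With $Q:=\sum_{y'\ne y}e^{v_{y'}-v_y}$,
\[
 \ell(2\hat v,y)\le\log(1+e^2Q^2)\le2e\log(1+Q)=2e\,\ell(v,y).
\]
If $H>6\log k$, say $v_1=H$, then Lemma~\ref{lem:sparse}(d) gives $v_1-v_y\ge2H/3$ for $y\ne1$. For these $y$,
\[
 2(\hat v_1-\hat v_y)\ge2(v_1-v_y)-H/2\ge v_1-v_y,
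\]
so $\ell(2\hat v,1)\le\ell(v,1)$. Also $\ell(2\hat v,y)\le2H+\log k\le3H\le5\ell(v,y)$, since $\ell(v,y)\ge v_1-v_y$. This proves \eqref{eq:decode}.

Let $J$ embed $\ell_\infty^{t^2}$ with distortion $2$. Given $f$, take $\vphi:=J\circ\Phi\circ\sigma\circ f$ and $h:=\softmax\circ(2VW)$. Then $\lip(\vphi)\le4b\lip_\infty(f)$ and $\lip(\log h)\le4$, and the risk is at most $15b\risk(f;\mu)$. Lemma~\ref{lem:dual} gives $\Gamma_k(Z)\le16b$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy} and the last claim of Theorem~\ref{thm:radius}]
If $q_Z=\infty$, the Maurey--Pisier theorem gives an embedding $J$ of $\ell_\infty^k$ with any distortion $D>1$. The model $\vphi=J\circ f$, $h=\softmax\circ W$ has pushforward risk at most $\risk(f;\mu)+2D\rho\lip_\infty(f)$. Letting $D\to1$ and using Lemma~\ref{lem:dual} gives $P_Z(\rho)\le R^*(2\rho)$. So $\Gamma_k(Z)\le2$ and $1\le A_k(Z;b)\le2$.

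If $q_Z<\infty$, then \eqref{eq:summing} forces $s(Z)<\infty$, and Theorem~\ref{thm:price} gives $\Gamma_k(Z)=\Theta(\log k)$. Part (i) of Theorem~\ref{thm:radius} applies to every $q>q_Z$. Part (ii) applies to $q=q_Z$, by the Maurey--Pisier theorem.
\end{proof}

\section{Proofs for Section~\ref{sec:euclid}}

For a dataset and $\beta>0$, define the \emph{distance classifier} by $f^\beta_y(x):=-\beta\min_{i:\,y_i=y}\|x-x_i\|$. It has $\lip_\infty(f^\beta)\le\beta$, so
\begin{equation}\label{eq:distance}
 R^*(\rho)\le P_{\ell_\infty^k}(\rho)\le\risk(f^\beta;\mu)+2\beta\rho.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Below, $C$ denotes constants depending only on $d$, $q$ and the type constant. Fix an integer $N\ge1$, and put $\Omega:=[N]^d$, $Q:=[\frac12,N+\frac12]^d$ and $m:=k/N^d$. For each $u\in\Omega^k$ choose a translate $Q+\tau_u$, with distinct translates more than $\diam Q$ apart. Let $\mu$ be the law of $(\tau_u+u_y,y)$ for independent uniform $u$ and $y$.

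Choose $\beta=\beta(d)$ with $\sum_{z\in\mathbb Z^d}e^{-\beta\|z\|}\le2$. From any data point, the nearest point of each class lies in the same translate. Jensen's inequality and \eqref{eq:distance} therefore give
\begin{equation}\label{eq:gridrisk}
 R^*(\rho)\le\log(1+2m)+2\beta\rho.
\end{equation}

To bound the spread, assume as before that $\vphi$ is continuously differentiable. Put $\vphi_u:=\vphi(\tau_u+\cdot)$ and $c:=\E_uN^{-d}\sum_{v\in\Omega}\vphi_u(v)$. Integrating along the segments from $v\in\Omega$ to the points of $Q$ and changing variables gives
\[
 \vphi_u(v)-N^{-d}\int_Q\vphi_u=\sum_{j=1}^d\int_Q\theta_v^j(x)\,\partial_j\vphi_u(x)\,\mathrm dx,
\]
where
\[
 \theta_v(x):=\frac{v-x}{N^d}\int_0^1t^{-d-1}\,\mathbf 1\Big\{v+\frac{x-v}t\in Q\Big\}\,\mathrm dt.
\]
The integrand vanishes for $t<\|x-v\|/\diam Q$, so $\|\theta_v(x)\|\le C\|x-v\|^{1-d}$. Let $\bar\theta$ be the mean of $\theta_v$ over $v\in\Omega$.

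Choose unit functionals $z_y^*$ that norm $c_y-c$. They do not depend on $u$, and
\begin{align*}
 \sum_y\|c_y-c\|
 &=\E_u\sum_j\int_Q\Big\langle\sum_y(\theta^j_{u_y}-\bar\theta^j)(x)\,z_y^*,\ \partial_j\vphi_u(x)\Big\rangle\,\mathrm dx\\
 &\le\lip(\vphi)\sum_j\int_Q\E_u\Big\|\sum_y(\theta^j_{u_y}-\bar\theta^j)(x)\,z_y^*\Big\|\,\mathrm dx\\
 &\le C\lip(\vphi)\int_Q\Big(m\sum_{v\in\Omega}\|x-v\|^{(1-d)q'}\Big)^{1/q'}\mathrm dx.
\end{align*}
The last step uses symmetrisation and the type of $Z^*$; the summands are independent and centred. Since $d>q$ we have $(d-1)q'>d$. So the sum over $v$, with a nearest point to $x$ omitted, is at most $C$. The last integrand is thus at most $Cm^{1/q'}(1+\dist(x,\Omega)^{1-d})$, whose integral is at most $Cm^{1/q'}N^d=Ckm^{-1/q}$. Hence the spread is at most $Cm^{-1/q}$.

For any $m_0\in(0,k]$ we can choose $N$ so that $2^{-d}m_0\le m\le m_0$. With $m_0=1$, Lemma~\ref{lem:spread} and \eqref{eq:gridrisk} give $P_Z(\rho)=\log k$ and $R^*(\rho)\le C$ at some $\rho\le C$. This proves the first bound. With $m_0=k^{1/b}/8$, they give $P_Z(Ck^{-1/(qb)})=\log k>b\,R^*(1/(8\beta))$, as in the proof of Theorem~\ref{thm:radius}(i). This proves the second.
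\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
\emph{Spread.} The Laplacian of the grid graph on $[N]^3$ has the usual product cosine eigenfunctions $\psi_\xi$, indexed by $\xi\in\{0,\dots,N-1\}^3$. Normalise them to be orthonormal for the uniform probability measure. Then $\psi_\xi^2\le8$, and the eigenvalues satisfy
\[
 \lambda_\xi=\sum_{j=1}^34\sin^2\frac{\pi\xi_j}{2N}\ge\frac{4\|\xi\|_\infty^2}{N^2}.
\]
At most $7r^2$ indices have $\|\xi\|_\infty=r\ge1$. So $\sum_{\xi\ne0}\lambda_\xi^{-1}\le7N^3/4$ and $\sum_{\xi\ne0}\lambda_\xi^{-2}\le N^4$. The kernel
\[
 G(x,x'):=\sum_{\xi\ne0}\lambda_\xi^{-1}\psi_\xi(x)\psi_\xi(x')
\]
therefore satisfies $G(x,x)\le14N^3$. It has mean zero in each variable, and second moment at most $N^4$ at two independent uniform points.

Let $B_{yy'}$ be the sum of $G(x_i,x_{i'})$ over $i\ne i'$ with $y_i=y$ and $y_{i'}=y'$. Terms with different unordered pairs $\{i,i'\}$ are uncorrelated, so $\E B_{yy'}^2\le2M^2N^4$. Hence $\E\sum_{y,y'}|B_{yy'}|\le\sqrt2\,knN^2$. By Markov's inequality, with probability at least $1-k/N$,
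\begin{equation}\label{eq:event}
 \sum_{y,y'}|B_{yy'}|\le2nN^3.
\end{equation}

Assume \eqref{eq:event}, and let $\vphi$ be any Lipschitz map into a Hilbert space. On the grid write $\vphi=\sum_\xi\hat\vphi_\xi\psi_\xi$, and put $c:=\hat\vphi_0$. The grid has at most $3N^3$ edges, so $\sum_\xi\lambda_\xi\|\hat\vphi_\xi\|^2\le3\lip(\vphi)^2$. Choose unit vectors $w_y$ with $\langle w_y,c_y-c\rangle=\|c_y-c\|$. By the Cauchy--Schwarz inequality,
\begin{align*}
 \Big(\frac1k\sum_y\|c_y-c\|\Big)^2
 &=\frac1{n^2}\Big(\sum_{\xi\ne0}\Big\langle\hat\vphi_\xi,\sum_i\psi_\xi(x_i)w_{y_i}\Big\rangle\Big)^2\\
 &\le\frac{3\lip(\vphi)^2}{n^2}\sum_{i,i'}G(x_i,x_{i'})\langle w_{y_i},w_{y_{i'}}\rangle\\
 &\le\frac{3\lip(\vphi)^2}{n^2}\,(14+2)\,nN^3=\frac{48}m\lip(\vphi)^2.
\end{align*}
So the spread is at most $7/\sqrt m$, and Lemma~\ref{lem:spread} applies.

\emph{A robust classifier.} Put $U:=\frac1n\sum_{i\ne i'}e^{-4\|x_i-x_{i'}\|}$. By Jensen's inequality, $\risk(f^4;\mu)\le\log(1+U)$. Since $\|z\|_2\ge\|z\|_1/\sqrt3$,
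\[
 \sum_{z\in\mathbb Z^3}e^{-4\|z\|}\le\coth^3(2/\sqrt3)<2.
\]
Each term $e^{-4\|x_i-x_{i'}\|}$ thus lies in $[0,1]$ and has conditional mean at most $2/N^3$ given either point. Hence $\E U\le2m$. Counting the pairs of terms that share two indices or one index gives
\[
 \operatorname{Var}U\le\frac1{n^2}\Big(2n^2\cdot\frac2{N^3}+4n^3\cdot\frac4{N^6}\Big)=\frac{4m+16m^2}n.
\]
By Chebyshev's inequality, $U\le3m$ except with probability at most $(16+4/m)/n$. Now use \eqref{eq:distance}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:spectral}]
By Goujon's theorem, $S(\rho)=\inf_g\{\risk(g;\mu)+\sqrt2\rho\lip_2(g)\}$ over all Lipschitz maps $g:X\to\R^k$. Take $g=\sigma\circ f$ and use Lemma~\ref{lem:sparse}(b), \eqref{eq:lipq} with $q=2$, and Lemma~\ref{lem:dual}. This gives the first bound. The second follows from $b=\log_2k$ and \eqref{eq:concave}. Optimality follows from $S\ge P_{\ell_2}$ and Theorem~\ref{thm:euclid}.
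\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trained}]
We add two distant points to the random dataset. A network with a small Lipschitz constant cannot fit the random part, and a near-minimiser with a large one is overconfident at the two points.

Apply the proof of Theorem~\ref{thm:random} with $N=2k$ and $M=6272k^2$, so that $m=784$. It yields a dataset $\mu_0$ with spread at most $1/4$ in Hilbert space and with $\risk(f^4;\mu_0)\le\log2353<8$. Let $X_0$ be its set of inputs, let $\Delta:=\diam X_0$, and fix $x_0\in X_0$. Choose $a_1,a_2\in\R^3$ with $\|a_1-a_2\|=1/\delta$, both at distance at least $D$ from $X_0$. The number $D\ge\Delta+\log k$ will be fixed below, and depends only on $\mu_0$, $k$ and $\delta$. Let $\mu$ consist of $(1-\delta)\mu_0$ and atoms of mass $\delta/2$ at $(a_1,1)$ and $(a_2,2)$.

(i) The new points do not change the distance classifier $f^4$ on $X_0$, and its loss at each of them is at most $\log3$. So $\risk(f^4;\mu)+\lip_\infty(f^4)<8+4$.

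(ii) Let $f$ be within $\eps$ of the infimum, and put $L:=\sqrt2\Lambda(f)$. The loss of $f$ is $L$-Lipschitz in $x$. By Lemma~\ref{lem:spread},
\begin{equation}\label{eq:underfit}
 \risk(f;\mu_0)\ge\max\{0,\ \log k-L/4\}.
\end{equation}
This proves the claim if $L\le4\delta$, so assume $L>4\delta$.

Comparison with the zero network gives $\risk(f;\mu)\le\log k+1$. Each class of $\mu_0$ has mass at least $1/(2k)$ in $\mu$, so it contains a point with loss at most $B:=2k(\log k+1)$. Thus, for every $y$,
\[
 \max_{y'}f_{y'}(x_0)-f_y(x_0)\le\ell(f(x_0),y)\le B+L\Delta.
\]

Put $H:=\max_yf_y(x_0)+\log k$ and $\tau:=L/(2\delta)$. Define a competitor $g$ on the inputs of $\mu$ by $g=f$ on $X_0$ and
\begin{align*}
 g(a_1)&:=(H+\tau,\ H,\ f_3(x_0),\dots,f_k(x_0)),\\
 g(a_2)&:=(H,\ H+\tau,\ f_3(x_0),\dots,f_k(x_0)).
\end{align*}
Then $\|g(a_1)-g(a_2)\|_2=\sqrt2\tau=\Lambda(f)\|a_1-a_2\|$. For $x\in X_0$ and $j\in\{1,2\}$,
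\[
 \|g(a_j)-g(x)\|_2\le\tau+2(\log k+B+L\Delta)+L\Delta.
\]
Because $L>4\delta$, the right hand side is at most $D\Lambda(f)$ for a sufficiently large $D$ depending only on $\Delta$, $k$ and $\delta$. Fix such a $D$. Then $g$ is $\Lambda(f)$-Lipschitz.

By Goujon's theorem, $g$ is a limit of networks with $\Lambda\le\Pi\le\Lambda(f)$. Their penalties are at most that of $f$, so $\risk(f;\mu)\le\risk(g;\mu)+\eps$. The maps $f$ and $g$ agree on $X_0$, and $\ell(g(a_j),j)\le2e^{-\tau}$. Hence
\[
 \softmax(f(a_1))_2\le1-\softmax(f(a_1))_1\le\ell(f(a_1),1)\le4e^{-\tau}+2\eps/\delta,
\]
and so
\[
 \ell(f(a_1),2)\ge\min\{\tau,\log(\delta/\eps)\}-\log6.
\]

Moving the atom $(a_2,2)$ to $(a_1,2)$ costs exactly $1/2$. Since $\log6<2$,
\[
 R(f;1/2)\ge(1-\delta)\risk(f;\mu_0)+\min\Big\{\frac L4,\ \frac\delta2\log\frac\delta\eps\Big\}-\delta.
\]
If the minimum is $L/4$, then \eqref{eq:underfit} bounds the right hand side below by $(1-\delta)\log k-\delta$. Otherwise the right hand side is at least $\frac\delta2\log(\delta/\eps)-\delta$.
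\end{proof}

\end{document}
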